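\documentclass[aps,pre,amsmath,amssymb,nofootinbib]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\ad{\alpha_{\rm d}}
\def\zd{z_{\rm d}}
\def\zm{z_{\rm min}}
\def\e{\varepsilon}
\def\one{\mathbf{1}}
\def\V{{\cal V}}
\def\pf{\noindent\emph{Proof.} }
\def\qed{\hfill$\square$\medskip}

\begin{document}
\title{On the size of rearrangements across the freezing transition of random XORSAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In random $k$-XORSAT with $k\ge3$, a positive fraction of the variables freezes when the number of constraints per variable crosses a threshold $\ad$. We determine how many of the $N$ variables must be flipped in order to change one of these, on both sides of the transition and inside its critical window. The results hold near $\ad$, with probability close to one, for all but a small fraction of these variables, and up to an arbitrarily small error in the exponents. At density $\ad+\delta$ the minimal size is $N\delta^\beta$ with $\beta=3/2-1/(2a)$, where $a$ is the critical decay exponent of mode-coupling theory. Extensive rearrangements thus emerge continuously, although the frozen fraction jumps. At density $\ad-\delta$ the size is $\delta^{-\nu}$, as predicted on trees, and this persists down to $\delta=N^{-1/2}$. Inside the window it is $N^{1-\beta/2}$ if the formula has a 2-core and $N^{\nu/2}$ if it has none. For $k=3$ these are $N^{0.842}$ and $N^{0.797}$.
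\end{abstract}

\maketitle

\section{Introduction}

The solutions of a random constraint satisfaction problem become harder to deform as constraints are added. At low density a typical variable can be changed by adjusting a few of its neighbors. Beyond the freezing threshold, a positive fraction of the variables can only be changed together with a positive fraction of the whole system. This threshold has been located rigorously in several models~\cite{Molloy}. The basic example is $k$-XORSAT, a random linear system modulo two. There it coincides with the clustering threshold $\ad$, at which the underlying hypergraph acquires a 2-core~\cite{xor,IKKM,AM}.

A quantitative probe of freezing is the minimal size of a rearrangement (m.s.r.), the least number of variables to flip in order to change a given one and obtain again a solution. Montanari and Semerjian~\cite{MoSe} studied it for XORSAT on random trees. From a scaling ansatz they found that it diverges as $(\ad-\alpha)^{-\nu}$, where $\nu=1/(2a)+1/(2b)$ and the exponents $a,b$ obey the equations of the mode-coupling theory of glasses~\cite{Gotze}. Semerjian~\cite{Se} extended this computation to general constraints. In these works the number $N$ of variables is sent to infinity first, so that a frozen variable simply has an infinite m.s.r. The conclusion of~\cite{Se} asks for a description of the rearrangements whose size grows with $N$.

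At fixed $\alpha>\ad$, distinct clusters are known to be at a distance linear in $N$~\cite{IKKM,AM}, and their distances have been computed with the cavity method~\cite{MoMe}. The 2-core appears in a window of width $N^{-1/2}$~\cite{DeMo}. At density $\ad+N^{-u}$, Gao and Molloy~\cite{GaMo} proved that the steps needed to connect a cluster have size $N^{\Theta(u)}$, without determining the exponent.

In this paper we answer the question of~\cite{Se} for XORSAT near its threshold, at the level of exponents. The central finding is that the frozen phase has its own critical exponent $\beta=3/2-1/(2a)$, which to our knowledge had not been predicted. We also show that the tree value $\delta^{-\nu}$ stays correct up to the critical window. There the rearrangements are much larger than $\sqrt N$, and local convergence to a tree says nothing about them.

The origin of $\beta$ can be described informally. Let $\e=|\alpha-\ad|^{1/2}$. The hardest constraints that leaf removal can repair in the frozen phase cost about $\e^{-1/a}$ flips each. To proceed further one has to give up some constraints, and about $N\e^3$ well chosen ones suffice. Gaussian elimination restores them by combining $N\e^3$ repairs, for a total of $N\e^{3-1/a}$ flips. Conversely, a smaller rearrangement is nearly a forest at every scale, and this prevents it from closing on itself.

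The paper is organized as follows. Section~\ref{sec_def} gives the definitions and the theorem. Section~\ref{sec_leaf} sets up a leaf removal process that keeps track of costs. Rearrangements are constructed in Sec.~\ref{sec_up} and bounded from below in Sec.~\ref{sec_low}. Section~\ref{sec_end} completes the proof, including the critical window, and Sec.~\ref{sec_concl} lists open problems. The asymptotic estimates that produce $a$ and $b$ are proved in the Appendix.

\section{Definitions}
\label{sec_def}

Fix $k\ge3$. A formula with $N$ variables and $M=\alpha N$ constraints is given by an $M\times N$ matrix $H$ over $\mathbb F_2$ and a right hand side. The rows of $H$ are the indicators of independent uniform $k$-subsets. Near $\ad$ the formula is satisfiable with high probability~\cite{PiSo}, and its solutions form a coset of $\ker H$. The m.s.r. of variable $i$ is therefore
\begin{equation}
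n_i=\min\{|x| : Hx=0,\ x_i=1\}\ ,
\end{equation}
where $|x|$ is the Hamming weight and $n_i=N+1$ if there is no such $x$. The 2-core is what remains after repeatedly deleting the constraints that contain a variable of degree one.

The threshold and the frozen fraction are
\begin{equation}
\ad=\min_{z>0}\frac{z}{k(1-e^{-z})^{k-1}}\ ,\qquad \phi=1-e^{-\zd}\ ,
\end{equation}
where the unique minimizer $\zd$ solves $e^z-1=(k-1)z$. Following~\cite{MoSe,Se}, define $a\in(0,1/2)$ and $b>0$ by
\begin{equation}
\frac{\Gamma(1-a)^2}{\Gamma(1-2a)}=\frac{\Gamma(1+b)^2}{\Gamma(1+2b)}=\lambda\ ,\qquad
\lambda=\frac{k-2}{(k-1)\zd}\ ,
\label{eq_ab}
\end{equation}
and put
\begin{equation}
\nu=\frac1{2a}+\frac1{2b}\ ,\qquad \beta=\frac32-\frac1{2a}\ .
\end{equation}
At $z=2(k-2)/(k-1)$ one has $e^z<2k-3=1+(k-1)z$. Hence $\zd$ exceeds this value and $\lambda<1/2$. The two ratios in (\ref{eq_ab}) are decreasing. The first exceeds $1/2$ at $a=1/3$, and the second equals $1/2$ at $b=1$. Thus $a>1/3$ and $b>1$, and both inequalities will be used. Table~\ref{tab} gives numerical values.

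\begin{theorem}
\label{thm}
For every $k\ge3$ and $\eta>0$ there are $\delta_0>0$, $n_0$ and $N_0$ such that the following holds when $N\ge N_0$ and $|\alpha-\ad|\le\delta_0$. Let $\delta=\max(|\alpha-\ad|,N^{-1/2})$ and
\begin{equation}
n_*=\begin{cases}N\delta^{\beta}&\text{if the 2-core is not empty},\\ \delta^{-\nu}&\text{if it is empty}.\end{cases}
\end{equation}
With probability at least $1-\eta$, at least $(\phi-\eta)N$ variables satisfy $n_*\delta^{\eta}\le n_i\le n_*\delta^{-\eta}$, and at least $(1-\phi-\eta)N$ variables satisfy $n_i\le n_0$.
\end{theorem}

When $|\alpha-\ad|\gg N^{-1/2}$ the sign of $\alpha-\ad$ decides between the two cases. At $\alpha=\ad$ each has limiting probability $1/2$~\cite{DeMo}.

\begin{table}[h]
\begin{tabular}{|c||c|c||c|c|c|}
\hline
$k$ & $a$ & $b$ & $\beta$ & $\nu/2$ & $1-\beta/2$\\ \hline
3 & 0.4221 & 1.2218 & 0.3154 & 0.7969 & 0.8423\\
4 & 0.4334 & 1.3416 & 0.3464 & 0.7632 & 0.8268\\
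5 & 0.4400 & 1.4218 & 0.3636 & 0.7440 & 0.8182\\
6 & 0.4444 & 1.4812 & 0.3750 & 0.7313 & 0.8125\\ \hline
\end{tabular}
\caption{Exponents of Theorem~\ref{thm}. The values of $a$ and $b$ are taken from~\cite{Se}.}
\label{tab}
\end{table}

It suffices to argue along an arbitrary sequence with $N\to\infty$ and $\Delta=\alpha-\ad\to0$. The notations $o(\cdot)$ and w.h.p. (with high probability) refer to this sequence. Constants $c,C>0$ do not depend on $N$ or $\Delta$. We write $\e=|\Delta|^{1/2}$, and until Sec.~\ref{sec_window} we assume
\begin{equation}
|\Delta|\ge N^{-1/2}\ln^2N\ .
\label{eq_outside}
\end{equation}
We draw the variables of each constraint with replacement, and read $H$ modulo two. The original ensemble is recovered by conditioning on an event of probability bounded away from zero, which is harmless because $\eta$ is arbitrary.

A 2-core with $m$ constraints involves at most $km/2$ variables. A union bound gives probability at most $(C(m/N)^{k/2-1})^m$ for such a set of constraints to exist. Hence w.h.p. the 2-core is either empty or of size at least $cN$.

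\section{Leaf removal and the cost of a constraint}
\label{sec_leaf}

\subsection{Progressive exposure of the formula}

We use the cut-off representation of Kim and of Janson and Luczak~\cite{cutoff}. Take $kM$ sockets, attach each to a uniformly random variable, and give each an independent uniform mark in $[0,\alpha k]$. The sockets will be grouped $k$ at a time into constraints, and a socket is \emph{alive} until it has been grouped. A variable is \emph{light} if it has exactly one alive socket, and \emph{heavy} if it has more. There are two kinds of steps.
\begin{itemize}
\item[$\bullet$] A \emph{selection} picks a light variable and groups its alive socket with the $k-1$ other alive sockets of highest marks.
\item[$\bullet$] A \emph{kick} groups the $k$ alive sockets of highest marks.
\end{itemize}
The cut-off $z$ is the last mark consumed in this way; the marks of selected sockets are never inspected. We set $g=z-\zd$ and $G=-g$.

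The choice of a step may depend on the past, but not on the marks of alive sockets. Given the past, these marks are therefore independent and uniform in $[0,z]$. The partners in each step are thus uniformly random, and at any stopping time the rest of the formula is a uniform grouping of the alive sockets. Note that a variable is heavy if and only if it has at least two marks below $z$.

Let $A$ be the number of alive sockets, $\Lambda$ the number of light variables and $D$ the number of kicks so far. Define
\begin{equation}
F(z)=1-e^z\left[1-\left(\frac{z}{\ad k}\right)^{1/(k-1)}\right]=\frac{1-\lambda}{2}\,g^2+O(|g|^3)\ .
\label{eq_F}
\end{equation}
By the definition of $\ad$, this function is positive for $z>0$, $z\ne\zd$.

\begin{lemma}
\label{lem_counts}
Fix $\zm>0$ and a rule for choosing the steps. There is a constant $\kappa_0>0$ such that w.h.p., at all times with $z\ge\zm$,
\begin{equation}
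\frac{\Lambda}{Nze^{-z}}=F(z)-\kappa_0\Delta+\Theta(D/N)+o(g^2+|\Delta|)\ .
\label{eq_light}
\end{equation}
Moreover, for $z'=\zd+g'\in[z,\alpha k]$, the number $N_2$ of variables with exactly two marks below $z$ and none in $[z,z')$ satisfies
\begin{equation}
2(k-1)N_2/A\le\exp\left[\lambda g-g'+o(\e)\right]\ .
\label{eq_branch}
\end{equation}
\end{lemma}

\pf If the number of sockets were Poisson, the marks of distinct variables would form independent unit rate Poisson processes. Fixing this number multiplies probabilities by $O(\sqrt N)$. By Bernstein's inequality, a count of variables whose marks satisfy a given condition differs from its Poisson mean $m$ by $O(\sqrt m\ln N+\ln^2N)$, except with probability smaller than any power of $N$. The condition may depend on the marks of one or two given sockets and on a parameter with polynomially many values, as one sees by conditioning and a union bound. We shall use this fact for all such counts. In the same way the heavy variables carry $Nz(1-e^{-z})+O(\sqrt N\ln N)$ alive sockets, so that $A\ge cN$.

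Each consumed mark lowers $\ln z$ by an exponential variable of mean $1/A$. Consecutive cut-offs therefore differ by $O(\ln N/N)$. The quantity $\ln A-\frac{k}{k-1}\ln z$ has mean increment $O(N^{-2})$ in a selection and $\frac{k}{(k-1)A}+O(N^{-2})$ in a kick. Martingale concentration gives
\begin{equation}
A=Nz\left(\frac{z}{\alpha k}\right)^{1/(k-1)}+\Theta(D)+O(\sqrt N\ln N)\ .
\label{eq_A}
\end{equation}
Subtracting the sockets of heavy variables and using (\ref{eq_outside}) yields (\ref{eq_light}).

Finally $N_2$ has Poisson mean $Nz^2e^{-z'}/2$, and $(k-1)\zd e^{-\zd}=\phi$. The left side of (\ref{eq_branch}) is thus at most $(z/\zd)^{\lambda\zd}e^{-g'+o(\e)}$, and $\ln(z/\zd)\le g/\zd$. \qed

\subsection{Repair vectors and their size}

To each constraint $e$ we attach a vector $y_e\in\mathbb F_2^N$. If $e$ is a kick, $y_e=0$. If $e$ is formed by selecting $v$, we put $y_e=\one_v+\sum_f y_f$, where $f$ runs over the constraints of the other sockets of $v$. Let $s_e=Hy_e+\one_e$. Then
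\begin{equation}
s_e=\one_e\ \text{ for a kick},\qquad s_e=\sum_f s_f\ \text{ for a selection}.
\label{eq_s}
\end{equation}
In the absence of kicks, flipping $y_e$ changes the parity of $e$ and of no other constraint.

Given a nonincreasing function $\tau$, call a light variable \emph{ready} if $1+\sum\tau(z')\le\tau(z)$, the sum being over its consumed marks $z'$. If only ready variables are selected, an induction shows that a step started at cut-off $z$ has $|y_e|\le\tau(z)$.

\begin{proposition}
\label{prop_tau}
Fix $a_-\in(1/3,a)$, $b_-\in(1,b)$ and $\zm>0$. There are $c_1,C_0>0$ with the following property. For any $C_1\ge C_0$ and $\theta>0$, setting $\omega=C_1\e$, one can choose $\tau$ so that w.h.p., while $z\ge\zm$:
\begin{itemize}
\item[(i)] at least $c_1g^2N$ variables are ready when $|g|\ge C_0\e$, and if $\Delta<0$ at least $c_1\e^2N$ are ready at all other times;
\item[(ii)] at most $\theta\e^2N$ light variables are not ready when $|g|<\omega$;
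\item[(iii)] $\tau=O(\e^{-1/a_-})$ for $g>-\omega$, and $\tau=O(\e^{-1/a_-}(G/\e)^{1/b_-})$ for $G\ge\omega$.
\end{itemize}
On $g\ge\omega$ the function $\tau$ does not depend on $\e$.
\end{proposition}

For the lower bounds we use the \emph{greedy} rule, an instance of Knuth's generalization of Dijkstra's algorithm~\cite{Knuth}. It makes no kicks. The price of a light variable is one plus the total cost of the constraints of its other sockets. A light variable of least price is selected, and this price becomes the cost of the new constraint and of its sockets. Costs are nondecreasing along the process, and constraints that are never reached have infinite cost.

If $t^{(1)}\ge t^{(2)}\ge\dots$ are the costs of the sockets of any one variable, then
\begin{equation}
t^{(1)}\le1+t^{(2)}+t^{(3)}+\cdots\ ,
\label{eq_triangle}
\end{equation}
because a light variable cannot remain once the costs exceed its price. By \emph{level} $t$ we mean the state after all steps of cost at most $t$, and we write $z(t)$, $g(t)$, $G(t)$ accordingly.

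\begin{proposition}
\label{prop_cost}
Fix $1/3<a_-<a<a_+<1/2$, $b_+>b$, and a small enough $g_0>0$. There are a constant $K$ and scales
\[
t_1=\Theta(\e^{-1/a_+}),\qquad t_2=\Theta(\e^{-1/a_-}),\qquad t_3=\Theta(\e^{-1/a_+-1/b_+})
\]
such that w.h.p., under the greedy rule:
\begin{itemize}
\item[(i)] $g(t)\ge\gamma_0(t):=\frac12g_0\max(t,1)^{-a_+}$ for $t\le t_1$;
\item[(ii)] if $\Delta>0$, the process stops with $g(\infty)\ge c\e$;
\item[(iii)] if $\Delta<0$ and $t_2\le t\le t_3$, then $\e\le G(t)\le g_0$, and every consumed mark in $[z(t),\zd-\lambda G(t)/2)$ belongs to a socket of cost at least $t/K$.
\end{itemize}
\end{proposition}

Both propositions are proved in the Appendix. If $\Delta>0$, the 2-core is not empty by Proposition~\ref{prop_cost}(ii). If $\Delta<0$, leaf removal reaches any fixed $\zm$ by (\ref{eq_light}), so w.h.p. the 2-core is small and hence empty.

\section{Construction of rearrangements}
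\label{sec_up}

We show that for a given variable $i$ and any fixed $\eta>0$, w.h.p.
\begin{equation}
n_i\le\e^{-1/a-1/b-\eta}\quad(\Delta<0),\qquad n_i\le N\e^{3-1/a-\eta}\quad(\Delta>0).
\label{eq_upper}
\end{equation}
In this section only ready variables are selected, and $i$ is never used. Thus every $y_e$ vanishes at $i$.

\subsection{The unfrozen phase}

For $\Delta<0$, Proposition~\ref{prop_tau}(i) lets us reach $\zm$ without kicks. With probability at least $1-\zm-o(1)$ all marks of $i$ exceed $\zm$. Then $\one_i+\sum_{e\ni i}y_e$ belongs to $\ker H$ and has weight at most $1+\deg(i)\,\tau(\zm)$. Taking $a_-,b_-$ close to $a,b$ and $\zm$ small proves the first bound.

\subsection{The frozen phase}

For $\Delta>0$ kicks are unavoidable. We shall cancel them afterwards by linear algebra, much as guesses are resolved in the Maxwell decoder~\cite{Maxwell}. The difficulty is that order $N\e^2$ kicks are needed, whereas we can only afford to cancel order $N\e^3$.

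Fix a small $\theta>0$. Put $\e_0=C_0\e$ and $\ell=\e_0/\sqrt\theta$, and choose $C_1$ large at the end. The process has four stages. A stage that ends at a given value of $g$ stops at the first step crossing this value. The overshoot affects $O(1)$ variables.

\subsubsection{First stage: down to $g=\e_0$}

We select ready variables arbitrarily, so all $s_e$ vanish. At the end there are $O(\e_0^2N)$ light variables, and we forbid their selection from then on. At least $c_1\e_0^2N/2$ of them are ready and different from $i$. We call these \emph{spare} variables.

\subsubsection{Second stage: down to $g=-\ell$}

Let $W_2$ and $W_3$ be the sets of variables other than $i$ having, at the start of this stage, exactly two and at least three alive sockets. We select a ready variable of $W_2$ if there is one, and kick otherwise. The constraints of this stage form trees rooted at the kicks. By (\ref{eq_s}), $s_e$ is the indicator of the root of the tree containing $e$.

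At the time of a kick, every light variable other than $i$ is forbidden, or not ready, or has two marks in $[\zd-\ell,\zd+\e_0]$. Hence $\Lambda\le C\ell^2N$, and (\ref{eq_light}) gives $D\le C\ell^2N$. In this stage $C$ depends on neither $\theta$ nor $C_1$.

By (\ref{eq_branch}) with $g'=\e_0$, each consumed mark makes a variable of $W_2$ light with conditional probability at most $1/(k-1)$. (We stop the process if an estimate of Sec.~\ref{sec_leaf} fails.) This has two consequences.

First, between kicks the number of light variables in $W_2$ is a supermartingale with bounded increments, and just before a kick it is at most $\theta\e^2N$. The stage has $O(\ell N)$ steps. By Azuma's inequality this number w.h.p. never exceeds $\theta\e^2N+O(\sqrt{\ell N}\ln N)\le2\theta\e^2N$.

Second, below its root each tree is dominated by at most $k$ critical Galton--Watson trees with offspring law ${\rm Bin}(k-1,1/(k-1))$. Its size $Z$ thus satisfies ${\mathbb P}(Z\ge m)\le Cm^{-1/2}$ and ${\mathbb E}\min(Z,S)\le C\sqrt S$. Call a tree small if $Z<S=\theta^2/\ell^2$, and large otherwise. The expected number of constraints in small trees is at most $C\theta\ell N$. Except with probability $O(\sqrt\theta)$ there are therefore at most $\sqrt\theta\,\ell N$ of them. The number of large trees is at most
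\begin{equation}
r=C\ell N/S=O(\e^3N)\ .
\label{eq_r}
\end{equation}

At the end of the stage we forbid the light variables of $W_2$, and all variables with a socket in a small tree. We must check that few of the latter become light.

The stage depends on the alive sockets of $W_3$ only through the set of their marks. Given this set and all other marks, the assignment of marks to these sockets is uniform. There are $\Theta(N)$ such sockets, and w.h.p. $\sum_v\deg(v)^2=O(N)$. A forbidden variable of $W_3$ that is light at cut-off $\zd-G$ has one of these sockets in a small tree and another with mark above $\zd-G$. For $G\ge\ell$ the expected number of such variables is at most $C\sqrt\theta\,\ell GN$. We apply Markov's inequality at $G=\ell,2\ell,4\ell,\dots$. Except with probability $O(\theta^{1/4})$, their number is at most $\theta^{1/4}G^2N$ for all $G\ge\ell$.

For $\theta$ small, the variables forbidden so far thus account for at most $c_1G^2N/4$ light variables at every later time.

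\subsubsection{Third stage: cancelling the kicks}

From now on we select only allowed variables, that is, those not forbidden. Proposition~\ref{prop_tau}(i) guarantees that a ready one exists. Every new $s_e$ is supported on the roots of the large trees.

Let $\V$ be the span of the vectors $s_e$ of those constraints of this stage that have consumed the last socket of a spare variable. If $e$ consumes the last socket of the spare variable $v$, then
\[
H\Big(y_e+\one_v+\sum_fy_f\Big)=s_e\ ,
\]
where $f$ runs over the earlier constraints of $v$. As long as $G<\omega$, the vector in parentheses has weight $O(\e^{-1/a_-})$. Since $\dim\V\le r$, we obtain:
\begin{equation}
\text{every $s\in\V$ equals $Hx$ for some $x$ with $x_i=0$ and $|x|=O(N\e^{3-1/a_-})$.}
\label{eq_V}
\end{equation}

Call an allowed variable \emph{unresolved} if the sum of the $s_f$ over its consumed sockets is not in the current space $\V$. We select a ready unresolved variable whenever there is one, and any allowed ready variable otherwise.

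W.h.p. half of the spare variables remain light while $G<\omega$, because $\omega\to0$. Each selection of an unresolved variable then raises $\dim\V$ with conditional probability at least $c\e_0^2$. The expected number of these selections is therefore at most $r/(c\e_0^2)$. Except with probability $\theta$ there are at most $C_2\e N$ of them, where $C_2$ depends on $\theta$ but not on $C_1$.

The stage ends at the first time when $G\ge\omega/2$ and no unresolved variable is ready. Going from $G=\omega/2$ to $G=\omega$ takes at least $c\omega N$ steps. If $C_1$ is large, the stage thus ends before $G=\omega$.

\subsubsection{Fourth stage: down to $\zm$}

We now keep $\V$ fixed and forbid all unresolved variables. Each of them has a socket in a constraint with $s_e\notin\V$. Such a constraint comes from the second stage or from the selection of an unresolved variable. Hence there are at most $C_3\e N$ unresolved variables, with $C_3$ independent of $C_1$.

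The light ones are not ready, so they number at most $\theta\e^2N$. For each heavy one, fix two alive sockets. It can be light at cut-off $\zd-G$ only if one of these two has its mark above $\zd-G$, an event of probability $O(G)$. These events are independent given the past. So w.h.p., for all $G$, the newly forbidden variables account for at most $\theta\e^2N+CC_3\e GN$ light variables. As $G\ge\omega/2$, this is at most $c_1G^2N/4$ when $C_1$ is large.

We can therefore continue to $\zm$ with allowed ready variables. By (\ref{eq_s}), every constraint of this stage has $s_e\in\V$.

With probability at least $1-\zm-o(1)$, variable $i$ has no mark below $\zm$ or within $\omega$ of $\zd$. All its constraints then come from the first or the fourth stage, so that $x'=\one_i+\sum_{e\ni i}y_e$ satisfies $Hx'\in\V$. Correcting $x'$ by (\ref{eq_V}) gives
\[
n_i\le1+\deg(i)\,O(\e^{-1/a_--1/b_-})+O(N\e^{3-1/a_-})\ .
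\]
Since $b_->1$ and $\e\ge N^{-1/4-o(1)}$, the last term dominates. The total failure probability is $O(\theta^{1/4}+\zm)+o(1)$, and (\ref{eq_upper}) follows.

\section{Lower bounds on the size of rearrangements}
\label{sec_low}

We now use the greedy rule. On a tree, (\ref{eq_triangle}) would bound $n_i$ from below by the costs of the constraints of $i$. On the random formula a kernel vector might avoid these costs by closing cycles, and we have to exclude this at every scale.

\subsection{Even sets at a given level}

Fix a level $t$ with $\gamma=|g(t)|\ge c\e$ and $z(t)\ge\zd-g_0$. Let $d_v$ be the number of alive sockets of $v$. A set $X$ of variables with $d_v\ge1$ is \emph{even} if every remaining constraint contains an even number of its sockets.

When $g<0$, call a variable \emph{recent} if $d_v=2$ and it has a consumed mark below $\zd+\lambda g/2$. When $g>0$ no variable is recent. For a set $X$ define
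\[
2j=\sum_{v\in X}d_v,\quad m_1=\#\{v\in X:d_v=1\},\quad m_2=\#\{v\in X\text{ recent}\},\quad m_3=\sum_{v\in X}(d_v-2)_+\ .
\]
Put also $y^2=2j(k-1)/(A-2j)$ and $R=\gamma/y$. In the range below, $R^2=\Theta(\gamma^2N/j)$.

\begin{lemma}
\label{lem_even}
There are constants $\kappa,\theta_0,c_2>0$ with the following property. Condition on the state at level $t$, assumed to satisfy the estimates of Lemma~\ref{lem_counts} and $\sum_v2^{d_v}=O(N)$, as it does w.h.p. For a given variable $i$, with probability $1-O(1/(N\gamma^3))$, every even set $X\ni i$ with $j\le\theta_0\gamma^2N$ satisfies $\kappa R>1$ and
\begin{equation}
m_3\ln(\kappa R)+c_2\gamma j<m_1\ln(R/\kappa)+m_2\ln(1/\kappa)\ .
\label{eq_even}
\end{equation}
\end{lemma}

\pf We use a weighted form of the first moment count of small codewords (see~\cite{DRU}). The bound $\kappa R>1$ holds once $\theta_0$ is small in terms of $\kappa$. If $X$ is even, its sockets can be paired within constraints. Summing over pairings,
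\[
{\mathbb P}(X\text{ is even})\le(2j-1)!!\left(\frac{k-1}{A-2j}\right)^j\le2e^{-j}y^{2j}\ .
\]
Fix $j$, and give each variable the weight
\[
h_v=\begin{cases}\kappa/R&\text{if }d_v=1,\\ \kappa&\text{if $v$ is recent},\\ (\kappa R)^{d_v-2}&\text{otherwise}.\end{cases}
\]
By (\ref{eq_light}) there are $O(\gamma^2N)$ light variables, and there are $O(\gamma N)$ recent ones. Let $N_2$ count the remaining variables with $d_v=2$. We apply (\ref{eq_branch}) with $g'=g$ if $g>0$, and with $g'=\lambda g/2$ if $g<0$. In both cases $2(k-1)N_2/A\le1-4c_2\gamma$ for some $c_2>0$. For small $\kappa$ and $\theta_0$ it follows that
\[
\sum_vh_vy^{d_v}\le y^2\left(N_2+C\kappa\gamma N\right)\le j(1-2c_2\gamma)\ .
\]
Moreover $h_iy^{d_i}\le Cj/(N\gamma)$. The expected sum of $\prod_{v\in X}h_v$ over the even sets $X\ni i$ with $2j$ sockets is therefore at most
\[
2e^{-j}\,h_iy^{d_i}\exp\Big[\sum_vh_vy^{d_v}\Big]\le\frac{Cj}{N\gamma}\,e^{-2c_2\gamma j}\ .
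\]
Multiplying by $e^{c_2\gamma j}$ and summing over $j$ gives $O(1/(N\gamma^3))$. By Markov's inequality, outside an event of this probability all these sets satisfy $e^{c_2\gamma j}\prod_{v\in X}h_v<1$. This is (\ref{eq_even}). \qed

For large $R$, (\ref{eq_even}) says that an even set with few recent variables has hardly more branchings than leaves.

Call a level \emph{exceptional} if the hypotheses of the lemma hold and its conclusion fails. Each level is exceptional with probability at most $N^{-1/4+o(1)}$. By Fubini's theorem and Markov's inequality, w.h.p.
\begin{equation}
\int_1^{t_3}\mathbb I(t\text{ is exceptional})\,\frac{dt}{t}\le N^{-1/5}\ ,
\label{eq_exc}
\end{equation}
and neither the initial state ($t<1$) nor the level $t=\infty$ is exceptional.

\subsection{Summation over the levels}

Let ${\cal G}$ be the set of variables with at least two marks below $\zd-g_0$.

\begin{proposition}
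\label{prop_lower}
Fix $\eta>0$ and a small enough $g_0>0$. Let $w=N\e^{3-1/a+\eta}$ if $\Delta>0$, and $w=\e^{-1/a-1/b+\eta}$ if $\Delta<0$. Then ${\mathbb P}(i\in{\cal G},\ n_i\le w)=o(1)$.
\end{proposition}

\pf Choose $p=1-4\zeta$ close to $1$, $a_\pm$ close to $a$, and $b_+$ close to $b$, so that
\begin{equation}
w=o(N\e^3t_1^p)\ ,\qquad\text{and if }\Delta<0:\quad w\,t_2/t_1=o(t_3^p),\quad t_2=o(t_3)\ .
\label{eq_choice}
\end{equation}
For $\Delta<0$ the first condition can be met because $b>1$, which gives $\e^{-1/b}\le N\e^3$.

Suppose that $i\in{\cal G}$, $Hx=0$, $x_i=1$ and $|x|\le w$. At each level, the variables in the support of $x$ that have an alive socket form an even set. By Proposition~\ref{prop_cost} it contains $i$ at all levels used below. Write $j(t)$ and $m_1(t),m_2(t),m_3(t)$ for its parameters. The functions $j$ and $m_3$ are nonincreasing. Define
\[
I(T)=\int_0^Tm_3(t)\,d(t^p)\ ,\qquad\text{so that}\quad t^pm_3(t)\le I(t)\ .
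\]
By (\ref{eq_exc}), exceptional levels contribute $o(I(T))$ to this integral.

\emph{A deterministic inequality.} We claim that for $T\ge1$,
\begin{equation}
\int_0^Tm_1(t)\,d(t^p)\le w+p\,I(T)\ .
\label{eq_det}
\end{equation}
Take a variable in the support, and let $u_1\ge u_2\ge\dots$ be its costs truncated at $T$. They still satisfy (\ref{eq_triangle}). The variable contributes $u_1^p-u_2^p$ to the left side and $\sum_{l\ge3}u_l^p$ to $I(T)$. If it has degree one, its contribution is $1$. Otherwise $u_2\ge1$, and concavity gives
\[
u_1^p-u_2^p\le p\,u_2^{p-1}\Big(1+\sum_{l\ge3}u_l\Big)\le1+p\sum_{l\ge3}u_l^p\ .
\]
Summing over the support proves (\ref{eq_det}).

\emph{Levels below $t_1$.} Fix $\theta_1\le\theta_0$ so small that, whenever $j\le\theta_1\gamma^2N$, inequality (\ref{eq_even}) implies
\begin{equation}
m_3\le(1+\zeta)\,m_1+(\zeta/K)\,m_2\ .
\label{eq_forest}
\end{equation}
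We show that for any fixed $\theta\le\theta_1$,
\begin{equation}
j(t)\le\theta\gamma_0(t)^2N\qquad\text{for all }t\le t_1\ .
\label{eq_boot}
\end{equation}
This holds for $t\le2$, because $j(0)\le(w\sum_v\deg(v)^2)^{1/2}=o(N)$.

Assume it holds up to some $T\in[2,t_1]$. On these levels $m_2=0$. Equations (\ref{eq_det}) and (\ref{eq_forest}) give
\[
I(T)\le(1+\zeta)(w+pI(T))+o(I(T))\ .
\]
Since $(1+\zeta)p\le1-3\zeta$, we get $I(T)=O(w)$. By (\ref{eq_det}) there is then a nonexceptional $t\in[T/2,T]$ with $m_1(t)=O(wT^{-p})$.

The function $\gamma_0(T)^3T^p$ decreases because $a>1/3$, and $\gamma_0(t_1)=\Theta(\e)$. So (\ref{eq_choice}) gives $m_1(t)=o(\gamma_0(t)^3N)$, uniformly in $T$. Put $J=j(t)/(\gamma_0(t)^2N)$ and $q=g(t)/\gamma_0(t)\ge1$. Inequality (\ref{eq_even}) yields
\[
J\le o(1)\,q^{-1}\ln(Cq^2/J)\le o(1)\,[1+\ln(C/J)]\ ,
\]
which forces $J=o(1)$. As $j$ is nonincreasing and $\gamma_0$ changes by a bounded factor on $[T/2,2T]$, (\ref{eq_boot}) extends to $\min(2T,t_1)$. This proves (\ref{eq_boot}), together with $I(t_1)=O(w)$.

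Taking $\theta$ small, we conclude that $j(t)\le j(t_1)\le\theta_1g(t)^2N$ at the later levels covered by Proposition~\ref{prop_cost}(ii) and (iii).

\emph{The frozen phase.} At level $t=\infty$ we have $m_1=m_2=0$ and $j\ge1$. This contradicts (\ref{eq_even}).

\emph{The unfrozen phase.} By monotonicity of $m_3$,
\[
I(t_2)\le I(t_1)+t_2^p\,m_3(t_1)=O(w\,t_2/t_1)\ .
\]
By Proposition~\ref{prop_cost}(iii), a variable can be recent at a level $t\in[t_2,t_3]$ only if $t$ is at most $K$ times its third largest cost. Hence $\int_{t_2}^{t_3}m_2\,d(t^p)\le K\,I(t_3)$. Integrating (\ref{eq_forest}) over $[t_2,t_3]$ and using (\ref{eq_det}),
\[
I(t_3)\le I(t_2)+(1+\zeta)(w+pI(t_3))+\zeta I(t_3)+o(I(t_3))\ .
\]
It follows that $I(t_3)=O(w\,t_2/t_1)$. On the other hand, (\ref{eq_even}) requires $m_1+m_2\ge1$ at each nonexceptional level in $[t_2,t_3]$. Therefore
\[
\tfrac12t_3^p\le\int_{t_2}^{t_3}(m_1+m_2)\,d(t^p)\le w+(1+K)I(t_3)=O(w\,t_2/t_1)\ ,
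\]
in contradiction with (\ref{eq_choice}). \qed

\section{From the bounds to the theorem}
\label{sec_end}

\subsection{The fraction of frozen variables}

Call a variable \emph{hard} if $n_i>w$. By (\ref{eq_upper}) and Proposition~\ref{prop_lower}, w.h.p. all but $o(N)$ variables obey the upper bound, and all but $o(N)$ variables of ${\cal G}$ are hard. If $k-1$ variables of a constraint are hard, so is the last one. We use this rule to pass from ${\cal G}$ to a fraction $\phi$ of the variables.

The neighborhood of a variable converges to the tree in which each variable has a Poisson number of child constraints, of mean $\ad k$. Densities of events of bounded radius converge in probability to their probabilities on this tree.

Declare every variable $0$-frozen. A constraint is $l$-frozen if all its children are $(l-1)$-frozen, and a variable is $l$-frozen if one of its child constraints is. The number of $l$-frozen child constraints is Poisson with mean $z_l$, where $z_1=\ad k$ and $z_{l+1}=\ad k(1-e^{-z_l})^{k-1}$. This sequence decreases to $\zd$. We say \emph{frozen} for $l$-frozen for every $l$.

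With probability $1-\phi$ the root is not frozen, and then it has a finite rearrangement, by induction on $l$. This gives the assertion of Theorem~\ref{thm} about $n_0$.

A frozen variable has exactly one frozen child constraint with conditional probability $\zd e^{-\zd}/\phi=1/(k-1)$. In that case we replace it by the $k-1$ children of this constraint, and repeat. This is a critical branching process, so it terminates. Hence there is a radius $L$ such that, with probability at least $\phi-\eta/2$, the root is determined by variables within distance $L$ that have two frozen child constraints.

Let ${\cal C}_l$ be the set of variables of the formula whose neighborhood of radius $l+1$ is a tree and which have at least two $l$-frozen constraints. Its density tends to ${\mathbb P}({\rm Poisson}(z_l)\ge2)$. The density of ${\cal G}$ tends to ${\mathbb P}({\rm Poisson}(\zd-g_0)\ge2)$.

By (\ref{eq_triangle}), a constraint that is not $l$-frozen costs at most the size of the subtree of depth $l$ below it. A variable of ${\cal G}$ has two sockets of cost above $t_3$, and $t_3\to\infty$. Thus $|{\cal G}\setminus{\cal C}_l|=o(N)$ w.h.p. Comparing densities, the variables of ${\cal C}_l$ that are not hard have arbitrarily small density when $l$ is large and $g_0$ is small.

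Balls of radius $L$ have bounded mean square size. By the Cauchy--Schwarz inequality, the variables within distance $L$ of these exceptions also have arbitrarily small density. So w.h.p. at least $(\phi-\eta)N$ variables are hard. Since $\e=\delta^{1/2}$, Theorem~\ref{thm} is proved under assumption (\ref{eq_outside}).

\subsection{The critical window}
\label{sec_window}

Now let $|\Delta|<N^{-1/2}\ln^2N$. Assumption (\ref{eq_outside}) served only to ensure $\e\ge N^{-1/4-o(1)}$ and to absorb the fluctuations of $\Lambda$ in (\ref{eq_light}). We show that near $\zd$ these fluctuations amount to a random shift of $\Delta$.

Each of our rules reaches $z_*=\zd+N^{-1/5}$ w.h.p., without kicks and without using the value of $\e$. At this time define $\Delta'$ by
\[
\frac{\Lambda}{Nz_*e^{-z_*}}=F(z_*)-\kappa_0\Delta'\ .
\]
The range $|g|\le N^{-1/5}$ contains $O(N^{4/5})$ steps and marks. Over this range, the two error terms in the proof of Lemma~\ref{lem_counts} vary by only $O(N^{2/5}\ln N)$. Thus (\ref{eq_light}) holds there with $\Delta'$ in place of $\Delta$, up to an error $O(N^{-3/5}\ln N)$. Outside this range all errors are $o(g^2)$.

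We claim that $\sqrt N(\Delta'-\Delta)$ has a nondegenerate Gaussian limit, in agreement with~\cite{DeMo}. At $z_*$, $\Lambda$ is $A$ minus the number of alive sockets of heavy variables. Given the state at a cut-off $z\ge z_*$, this last number has conditional mean $\sum_vU_z(d_v)$, where
\[
U_z(d)={\mathbb E}[B\,\mathbb I(B\ge2)]\ ,\qquad B\sim{\rm Bin}(d,z_*/z)\ .
\]
The sum $\sum_vU_z(d_v)$ is a martingale. To leading order $A$ is an affine function of the martingale that gave (\ref{eq_A}). After scaling the latter by $N$, both have increments with bounded moments. Their conditional covariances depend only on the cut-off and on the degree counts, which are concentrated.

By the martingale central limit theorem, given the initial degrees, the contribution of these increments to $\Lambda/\sqrt N$ is asymptotically Gaussian with a deterministic variance. The initial value $\sum_vU_{\alpha k}(\deg v)$ has Gaussian fluctuations of exact order $\sqrt N$, by the central limit theorem for occupancy counts and because $U_{\alpha k}$ is not affine. This proves the claim.

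Consequently $N^{-1/2}/\ln N\le|\Delta'|\le N^{-1/2}\ln^3N$ w.h.p., and Lemma~\ref{lem_counts} holds with $\Delta'$ in place of $\Delta$ and $\e=|\Delta'|^{1/2}$. This $\e$ is known before any rule needs it. It takes $O(N)$ possible values, so the estimates on counts of variables hold for all of them at once. Every subsequent argument therefore applies with $\Delta'$. In particular, for each rule, w.h.p. $\Delta'>0$ if and only if the 2-core is not empty. Since $|\Delta'|=\delta^{1+o(1)}$, this completes the proof of Theorem~\ref{thm}.

\section{Conclusions and perspectives}
\label{sec_concl}

The freezing transition of random XORSAT is discontinuous in the number of frozen variables, but continuous in the fraction of the system that must move with one of them. This fraction vanishes with the exponent $\beta$, which involves only the first of the two mode-coupling exponents.

Several questions remain open. We have not removed the factors $\delta^{\pm\eta}$, nor shown that $n_i/N$ converges at fixed $\alpha>\ad$. Inside the window, the laws $|\Delta'|^{-\nu}$ and $N|\Delta'|^\beta$ meet at $|\Delta'|=N^{-2b/(1+3b)}$, which is much smaller than $N^{-1/2}$. We therefore conjecture that, at the very step where the 2-core appears, the m.s.r. is $N^{(a+b)/(a(1+3b))+o(1)}$.

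Finally, the tree recursions of~\cite{Se} for coloring and satisfiability lead to exponents of the same form as for XORSAT. It is natural to ask whether $\beta=3/2-1/(2a)$ holds for these problems as well. Our construction relies on Gaussian elimination, and another way of closing rearrangements would be needed there.

\appendix

\section{Critical behavior of the costs}

\subsection{The role of pairs of marks}

For a nonincreasing function $\rho:(0,\infty)\to[0,1]$, let $Q(\rho)$ be the area of the set $\{(u,u'):\rho(u)+\rho(u')\ge1\}$.

\begin{lemma}
\label{lem_two}
Suppose that $\rho(u)\le C/u^2$ and $1-\rho(u)\ge\min(u,1)/C$. If $(u_m)$ is a Poisson process of rate $\gamma$ on $(0,\infty)$, then as $\gamma\to0$,
\[
{\mathbb P}\Big(\gamma^2+\sum_m\rho(u_m)>1\Big)\le\frac{\gamma^2}{2}\,[Q(\rho)+o(1)]\ .
\]
\end{lemma}

\pf Fix a large $U$ and let $Y=\gamma^2+\sum_{u_m>U}\rho(u_m)$. Its mean is at most $\gamma^2+C\gamma/U$, and its terms are at most $C/U^2$. A Poisson sum with mean $\mu$ and terms at most $h$ exceeds $x$ with probability at most $(e\mu/x)^{x/h}$. Hence ${\mathbb P}(Y>1/C)=O(\gamma^3)$.

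We split according to the number of points in $(0,U]$. The cases of no point and of three or more points contribute $O(\gamma^3)$. If there is one point $u$ and $Y\le1/C$, the event requires $u<CY$, which contributes at most $C\gamma\,{\mathbb E}Y\le C^2\gamma^2/U+O(\gamma^3)$. Two points contribute at most $\gamma^2[Q(\rho)+o(1)]/2$, since $Y\to0$ in probability. Now let $U\to\infty$. \qed

The substitution $s=\rho(u)$ and Euler's Beta integral give, for $0<a'<1/2$ and $b'>0$,
\begin{align}
Q\big((1+u)^{-1/a'}\big)&=\int_0^1a's^{-a'-1}\left[(1-s)^{-a'}-1\right]ds=1-\frac{\Gamma(1-a')^2}{\Gamma(1-2a')}\ ,\label{eq_Qa}\\
Q\big((1-u)_+^{1/b'}\big)&=1-\int_0^1b's^{b'-1}(1-s)^{b'}ds=1-\frac{\Gamma(1+b')^2}{\Gamma(1+2b')}\ .\label{eq_Qb}
\end{align}
These areas are smaller than $1-\lambda$ for $a'<a$ and $b'<b$, and larger for $a'>a$ and $b'>b$. They are to be compared with the coefficient $1-\lambda$ in (\ref{eq_F}).

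We also use, for large $P$, the function
\[
\rho_P(u)=\max\left(e^{-Pu},\ 16P^{-1}(1+u)^{-2}\right)\ .
\]
If $\rho_P(u)\ge1/2$ then $1-\rho_P(u)\ge Pu/2$. Therefore $Q(\rho_P)\le(4/P)\int\rho_P$, which tends to zero as $P\to\infty$.

\subsection{Proof of Proposition~\ref{prop_tau}}

Take a small constant $g_1$ and large constants $P_0,B_0,P,K_0$. With $\tau_0=B_0\omega^{-1/a_-}$, define
\[
\tau=\begin{cases}
B_0\,g_1^{-1/a_-}e^{-P_0(g-g_1)}&g>g_1,\\
B_0\,g^{-1/a_-}&\omega\le g\le g_1,\\
P\,\tau_0\,e^{P(\omega-g)/\omega}&|g|<\omega,\\
K_0\,\tau_0\,(G/\omega)^{1/b_-}&\omega\le G\le g_1,\\
P_0K_0\,\tau_0\,(g_1/\omega)^{1/b_-}e^{P_0(G-g_1)}&G>g_1.
\end{cases}
\]
This function satisfies (iii). For $P_0\ge1/(a_-g_1)$ we have $\tau\le B_0g^{-1/a_-}$ on all of $g\ge\omega$.

A light variable that is not ready has exactly one mark below $z$. The Poisson mean of the number of such variables is at most $Nze^{-z}\Omega(z)$, where
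\[
\Omega(z)={\mathbb P}\Big(1+\sum_{z'>z}\tau(z')>\tau(z)\Big)
\]
and the $z'$ form a unit rate Poisson process. By (\ref{eq_light}) it suffices to compare $\Omega$ with $F-\kappa_0\Delta$. In the three middle ranges we choose a scale $\gamma$ and a function $\rho$ with $\tau(z+u\gamma)/\tau(z)\le\rho(u)$. Since $1/a_->2$, we also have $1/\tau(z)\le\gamma^2$, so Lemma~\ref{lem_two} applies.

\begin{itemize}
\item[$\bullet$] For $\omega\le g\le g_1$, take $\gamma=g$ and $\rho(u)=(1+u)^{-1/a_-}$. By (\ref{eq_Qa}), $F-\Omega\ge cg^2$ if $g_1$ is small.

\item[$\bullet$] For $|g|<\omega$, take $\gamma=\omega$ and $\rho=\rho_P$. If $P$ is large in terms of $C_1$ and $\theta$, then $\Omega/\e^2$ is as small as we wish. This gives (ii), and also (i) in this range.

\item[$\bullet$] For $\omega\le G\le g_1$, take $\gamma=G$ and $\rho(u)=\max((1-u)_+^{1/b_-},\,\xi(1+u)^{-2})$. This is valid once $K_0\ge16Pe^{2P}/\xi$. The area $Q(\rho)$ exceeds (\ref{eq_Qb}) by $O(\xi)$. We fix $\xi$ so that $Q(\rho)<1-\lambda$. Then again $F-\Omega\ge cg^2$ for small $g_1$.

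\item[$\bullet$] For $|g|>g_1$, Markov's inequality gives $\Omega\le1/\tau+C/P_0$, while $F$ is bounded below on this part of $[\zm,\alpha k]$. We take $P_0$ and then $B_0$ large.
\end{itemize}

The margins $c$ depend on neither $C_1$ nor $\theta$. The term $\kappa_0\Delta$ is absorbed when $|g|\ge C_0\e$, and it has the favorable sign when $\Delta<0$. \qed

\subsection{Proof of Proposition~\ref{prop_cost}}

Take $\omega=C_1\e$ with $C_1$ large. Statement (ii) holds because, for $\Delta>0$ and $D=0$, the right side of (\ref{eq_light}) is negative when $|g|<c\e$.

\emph{Lower bounds on the costs.} Let $t_1=(g_0/\omega)^{1/a_+}$. We claim that a step started at cut-off $z$ costs at least
\begin{equation}
(g_0/g)^{1/a_+}\quad\text{if }g\ge\omega/2,\qquad t_1(G/\omega)^{1/b_+}\quad\text{if }0\le G\le g_0\ .
\label{eq_lowcost}
\end{equation}
Consider a first violation. It cannot occur for $g\ge g_0$, since costs are at least one. It cannot occur for $0\le G\le\omega$, since costs are nondecreasing.

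Let $\gamma=|g|$, and let $\rho$ be the function in (\ref{eq_Qa}) with $a'=a_+$, or in (\ref{eq_Qb}) with $b'=b_+$, according to the case. Consider the variables with exactly one mark below $z$ and two marks $z+u\gamma$, $z+u'\gamma$ such that $u,u'\le U$ and $\rho(u)+\rho(u')\ge1+1/U$. By (\ref{eq_lowcost}) for the earlier steps, their prices exceed the current cost. The margin $1/U$ covers the motion of the cut-off within a step. All these variables are therefore still light.

Their number is $Nze^{-z}\gamma^2/2$ times a factor as close to $Q(\rho)$ as we like, when $U$ is large and $g_0$ is small. Since $Q(\rho)>1-\lambda$, this contradicts (\ref{eq_light}) for large $C_1$. This proves (\ref{eq_lowcost}). It implies (i), and it implies $G(t_3)\le g_0$ for $t_3=t_1(g_0/2\omega)^{1/b_+}$.

\emph{Regular growth when $\Delta<0$.} Suppose that all previous costs are bounded by a function $\tau$ of the cut-off. If some variable is ready for $\tau$, the greedy step costs at most $\tau(z)$. By induction, the function of Proposition~\ref{prop_tau} bounds all costs.

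Let $T(G)$ be the cost of the step in which the cut-off passes $\zd-G$. Fix $G=2^m\omega\le g_0$ with $m\ge0$, and put $t'=\max(T(G),\tau_0)$. Consider the function equal to $\min(\tau,t')$ above $\zd-G$, and to $Pt'e^{P(\zd-G-z)/G}$ on $[\zd-2G,\zd-G)$. On this interval, Lemma~\ref{lem_two} applies to it with $\gamma=G$ and $\rho=\rho_P$, whatever the value of $t'$. There $\Lambda\ge cG^2N$, so for a large constant $P$ and small $g_0$ a ready variable always exists. Hence
\begin{equation}
T(2G)\le Pe^P\max(T(G),\tau_0)\ .
\label{eq_double}
\end{equation}

Fix $m_0$ with $2^{m_0}\ge4/\lambda$, and put $K=(Pe^P)^{m_0}$. Let $t_2$ be a large multiple of $\tau_0$, so that $t_2>K\tau_0$ and $G(t_2)\ge2^{m_0}\omega$. For $t\in[t_2,t_3]$ choose $m$ with $2^m\omega\le G(t)<2^{m+1}\omega$. Then $T(2^{m+1}\omega)>t$, and $m_0$ applications of (\ref{eq_double}) give $T(2^{m+1-m_0}\omega)>t/K$. Since $2^{m+1-m_0}\omega\le\lambda G(t)/2$, this proves (iii). \qed

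\begin{thebibliography}{99}
\bibitem{Molloy} M. Molloy, \emph{The freezing threshold for $k$-colourings of a random graph}, J. ACM {\bf 65} (2018); M. Molloy and R. Restrepo, \emph{Frozen variables in random boolean constraint satisfaction problems}, arXiv:1209.4829.
\bibitem{xor} M. M\'ezard, F. Ricci-Tersenghi and R. Zecchina, J. Stat. Phys. {\bf 111}, 505 (2003); S. Cocco, O. Dubois, J. Mandler and R. Monasson, Phys. Rev. Lett. {\bf 90}, 047205 (2003).
\bibitem{IKKM} M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, \emph{The set of solutions of random XORSAT formulae}, Ann. Appl. Probab. {\bf 25}, 2743 (2015).
\bibitem{AM} D. Achlioptas and M. Molloy, \emph{The solution space geometry of random linear equations}, arXiv:1107.5550.
\bibitem{MoSe} A. Montanari and G. Semerjian, \emph{On the dynamics of the glass transition on Bethe lattices}, J. Stat. Phys. {\bf 124}, 103 (2006).
\bibitem{Gotze} W. G\"otze, \emph{Complex Dynamics of Glass-Forming Liquids} (Oxford University Press, 2009).
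\bibitem{Se} G. Semerjian, \emph{On the freezing of variables in random constraint satisfaction problems}, arXiv:0705.2147.
\bibitem{MoMe} T. Mora and M. M\'ezard, \emph{Geometrical organization of solutions to random linear Boolean equations}, J. Stat. Mech. P10007 (2006).
\bibitem{DeMo} A. Dembo and A. Montanari, \emph{Finite size scaling for the core of large random hypergraphs}, Ann. Appl. Probab. {\bf 18}, 1993 (2008).
\bibitem{GaMo} P. Gao and M. Molloy, \emph{Inside the clustering window for random linear equations}, arXiv:1512.06657.
\bibitem{PiSo} B. Pittel and G. B. Sorkin, \emph{The satisfiability threshold for $k$-XORSAT}, arXiv:1212.1905.
\bibitem{cutoff} J. H. Kim, \emph{Poisson cloning model for random graphs}, Proc. ICM 2006; S. Janson and M. Luczak, \emph{A simple solution to the $k$-core problem}, arXiv:math/0508453.
\bibitem{Knuth} D. E. Knuth, \emph{A generalization of Dijkstra's algorithm}, Inform. Process. Lett. {\bf 6}, 1 (1977).
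\bibitem{Maxwell} C. M\'easson, A. Montanari and R. Urbanke, \emph{Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding}, IEEE Trans. Inform. Theory {\bf 54}, 5277 (2008).
\bibitem{DRU} C. Di, T. Richardson and R. Urbanke, \emph{Weight distribution of low-density parity-check codes}, IEEE Trans. Inform. Theory {\bf 52}, 4839 (2006).
\end{thebibliography}

\end{document}
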